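# Hidden Units and the Exact Extrapolation Range of Feature-Affine Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that predicts a tipping point must get local stability right at parameter values it has never seen. Hierarchical models for dynamical systems reconstruction attempt this with weights that are affine in a latent feature. Sampling in time, however, makes the true parameter dependence nonlinear. Trede et al. showed that this leaves a quadratic error in the Jacobian, which limits extrapolation. Here we ask how much of that error hidden units can remove without creating false bifurcations. We prove an exact formula for the smallest disc that must hold the spurious eigenvalues of an arbitrarily accurate model, for every Hölder family of equilibria. If the disc has radius below one, the spectral error decays exponentially with the latent dimension. If the radius exceeds one, no latent dimension suffices. For standard bifurcation normal forms and a linear feature, the transition occurs at the Laplace limit 0.6627…. For oscillators with a freely learned feature, the limit is a total phase change of π. We also show that a spectral gap guarantees zero-shot extrapolation with constants independent of model size, and that accuracy ε requires a feature coupling of rank Θ(log(1/ε)).

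## 1 Introduction

Many scientific questions concern what a dynamical system (DS) will do once a control parameter leaves its observed range. Hierarchical approaches to dynamical systems reconstruction (DSR) address this by training one model on a family of systems, with weights affine in a system-specific feature [2, 3]. Trede, Doll, Weber and Durstewitz [1] identified three structural obstacles to out-of-domain generalization in such models and proposed remedies for two. The third is discretization. A vector field affine in a parameter $p$ has a flow map whose Jacobian contains a term of order $p^2\Delta t^2$, which an affine Jacobian cannot reproduce [1, Theorem 2].

That comparison is between matrices of equal size, whereas a recurrent neural network (RNN) may have many more units than the system has variables. The extra units can help. The Adams–Bashforth recursion

$$x_{t+1}=x_t+\tfrac{\Delta t}{2}\bigl(3f(x_t,p)-f(x_{t-1},p)\bigr)$$

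is affine in $p$ whenever $f$ is, yet its local error is $O(\Delta t^3)$. But extra units bring extra eigenvalues, and the stability regions of Adams–Bashforth methods shrink as their order grows. An extra eigenvalue that crosses the unit circle is a false bifurcation. *At a fixed sampling interval, over which parameter windows can hidden units remove the discretization error without adding dynamics of their own?*

We answer this for the spectrum at equilibria, keeping the affine Jacobians of [1, Theorem 2] and extending them to any polynomial degree.

1. The unavoidable radius of the spurious spectrum equals an explicit rate of polynomial approximation (Theorem 1). This gives sharp extrapolation ranges in closed form.
2. Every model with a spectral gap that fits a training window also fits the whole window, with an error bound independent of its size (Theorem 2 and Corollary 2.1).
3. For oscillators, learning the feature map enlarges the range only up to a sharp limit (Theorem 3).
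4. Within the range, the optimal error is exponentially small in the rank of the feature coupling, and no smaller (Theorem 4).

## 2 Related Work

**Learning parameterized DS families.** Affine feature maps are used in [1–3]. Chen and Inubushi [4] extrapolate reservoir computers by an affine combination of readouts. They prove a quadratic upper bound on the error and suggest analytic continuation as a possible explanation of extrapolation. Bilinear Koopman models have a similar second-order discretization error [5]. These bounds concern particular constructions, whereas we optimize over all latent dimensions.

**Barriers for explicit integrators.** The closest earlier work is that of Jeltsch and Nevanlinna [6]. They bound the stability regions of explicit methods and show that methods of high order can approach the bounds. With $d$ function evaluations per step, for example, the stability interval on the imaginary axis has half-length at most $d$. Skeel and Tam [7] study parallel explicit methods as algebraic approximations of the exponential. Accuracy in this theory is measured by the order as $\Delta t\to0$. We instead fix $\Delta t$, require the error to vanish uniformly on a window that may contain unstable dynamics, and characterize the target families for which this is possible. We know of no earlier characterization of this kind.

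**Analytic matrix families.** Subharmonicity of spectra goes back to Vesentini [8], and our trace criterion is in the spirit of the moment conditions for boundaries of analytic varieties [9]. Our construction combines truncation of a determinant expanded in traces, familiar from cycle expansions [10], with the determinantal representations of Boralevi et al. [11]. Quantitative perturbation theory gives domains of analyticity in terms of norms and condition numbers [12]. Theorem 2 uses only eigenvalue locations.

## 3 Background and problem setup

### 3.1 Target families

Consider $\dot x=f(x,p)$ on $\mathbb R^M$, for instance $f=f_0+pf_1$, with a branch of equilibria over the window $[p_-,p_+]$. Let $J(p)$ be the Jacobian along the branch. A *feature map* is a homeomorphism $g$ from the window onto $I=[-1,1]$. In terms of the feature $l=g(p)$, the sampled linearization is

$$\Phi(l)=\exp\bigl(\Delta t\,J(g^{-1}(l))\bigr).$$

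We call its eigenvalues the *multipliers*. Theorem 1 applies to any Hölder continuous $\Phi:I\to\mathbb R^{M\times M}$. We write $\rho$ for the spectral radius and set

$$\tau_t(l)=\operatorname{tr}\Phi(l)^t,\qquad E_n(\tau)=\min_{\deg P\le n}\ \max_{l\in I}|\tau(l)-P(l)|.$$

### 3.2 Feature-affine models with hidden units

A *model of degree $d\ge1$ with $N$ units* is a Jacobian of the form

$$\hat J(l)=\hat J_0+l\hat J_1+\dots+l^d\hat J_d,\qquad \hat J_i\in\mathbb R^{N\times N}.\tag{1}$$

Linear latent models with affine weights have $d=1$. So does the single-layer ReLU RNN of [1] while its fixed point stays in one linear region. Under the same condition, the shallow piecewise-linear RNN of [1] has $d=2$. With feature splitting, $l$ is the dynamical feature.

The *coupling rank* $r$ is the degree in $l$ of $\det(z-\hat J(l))$. Always $r\le dN$, and $r\le\operatorname{rank}\hat J_1$ when $d=1$.

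**Definition 1 (Spectral reconstruction).** A model is an *$(\varepsilon,\gamma)$-reconstruction* of $\Phi$ if, for each $l\in I$, some eigenvalues of $\hat J(l)$ can be paired one-to-one with multipliers, counting multiplicities, so that:

- paired values differ by at most $\varepsilon$;
- all unpaired eigenvalues and unpaired multipliers have modulus at most $\gamma$.

The *spurious radius* $\gamma_d(\Phi)$ is the infimum of those $\gamma>0$ for which $(\varepsilon,\gamma)$-reconstructions of degree $d$ exist for every $\varepsilon>0$. Neither $N$ nor the weights are restricted.

If $\gamma<1$, a reconstruction is hyperbolic and has the true unstable dimension wherever all multipliers are farther than $\varepsilon$ from the unit circle. Thus $\gamma_d<1$ means that arbitrary accuracy is possible with uniformly damped spurious modes. If $\gamma_d>1$, there is an $\varepsilon_0>0$ such that every model, somewhere in the window, either misses an unstable multiplier by more than $\varepsilon_0$ or has an unpaired unstable eigenvalue.

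## 4 Structural analysis of models with hidden units

### 4.1 The exact extrapolation range

After $t$ steps a model depends on $l$ with degree at most $dt$. This degree count, applied to traces alone, turns out to be the only obstruction.

**Theorem 1 (Exact spurious radius).** *For every Hölder continuous $\Phi$,*

$$\gamma_d(\Phi)=\limsup_{t\to\infty}E_{dt}(\tau_t)^{1/t}.\tag{2}$$

*For each $\gamma>\gamma_d(\Phi)$ there is $c>0$ such that, for all large $N$, an $(e^{-cN},\gamma)$-reconstruction of degree $d$ with $N$ units exists.*

*Proof sketch (full proof in Appx. A.2).* To build a model, replace each $\tau_t$ in the identity $\det(1-x\Phi)=\exp(-\sum_t\tau_tx^t/t)$ by a polynomial of degree $dt$. This multiplies the determinant by a function with no zeros in $|x|\le1/\gamma$. Truncating in $x$ then gives the characteristic polynomial of a model.

For the converse, comparing traces directly fails, because the spurious eigenvalues contribute up to $N\gamma^t$ and $N$ is unbounded. We instead sum over the spectrum a plurisubharmonic function that vanishes on all spurious eigenvalues.

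The formula is easy to bound. Suppose $\tau_t(\cos\phi)$ extends holomorphically to $|\operatorname{Im}\phi|\le y$, with $y>0$ and modulus at most $MK^t$ there. Its $k$th Fourier coefficient is then at most $MK^te^{-|k|y}$, so

$$\gamma_d(\Phi)\le Ke^{-dy}.\tag{3}$$

In particular, every analytic branch with affine $g$ has $\gamma_d<1$ once $\Delta t$ is small enough. For the transcritical, pitchfork and Hopf normal forms we can say exactly how small.

**Corollary 1.1 (The Laplace limit).** *Let $g$ be affine. Suppose $J(p)$ has the single eigenvalue $c(p-p_c)$, or the pair $c(p-p_c)\pm i\omega$, where $c>0$ and $p_c\in[p_-,p_+]$. Put $s_\pm=c\,\Delta t\,|p_\pm-p_c|$ and $\alpha=(s_-+s_+)/2$. Then*

$$\log\gamma_d=s_+-\alpha+\sqrt{d^2+\alpha^2}-d\operatorname{arsinh}(d/\alpha).\tag{4}$$

*(i) For a window centred at $p_c$, we have $\gamma_d<1$ exactly when $\alpha<d\,\alpha_*$. Here $\alpha_*=0.6627\ldots$ is the Laplace limit, the positive root of $xe^{\sqrt{1+x^2}}=1+\sqrt{1+x^2}$.*

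*(ii) In general, $\gamma_d<1$ exactly when $s_+<s^*(s_-)$, where $s^*$ is strictly decreasing and $s^*(s_-)\sim d^2/s_-$ as $s_-\to\infty$.*

The proof is in Appx. A.3. By (ii), requiring accuracy deeper into the stable regime shortens the reach beyond the tipping point.

**Example.** The Lorenz-63 benchmark of [1] has $\Delta t=0.01$ and Rayleigh number $p\in[5,35]$. The eigenvalues at its nonzero equilibria solve

$$\mu^3+\tfrac{41}{3}\mu^2+\tfrac83(p+10)\mu+\tfrac{160}{3}(p-1)=0.$$

Take $p=20+15\cos\phi$ and $e^y=100$. On this strip $|p|<771$, and the cubic term dominates the other three for $|\mu|\ge60$. The traces are entire in $p$, being symmetric in the roots. Hence (3) gives $\gamma_1\le e^{0.6}/100<0.02$. An affine model can therefore follow these equilibria through their Hopf bifurcation to any accuracy, with all spurious eigenvalues below $0.02$ in modulus.

**Proposition 1 (Several control parameters).** *Formula (2) also holds for Hölder families on $[-1,1]^L$, with all degrees read as total degrees.* (Proof in Appx. A.7.)

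### 4.2 Zero-shot extrapolation from a spectral gap

Theorem 1 says when accurate models exist. We next show how to recognize them from a training window alone. Fix $0<\gamma<\gamma'\le\Lambda$. Call a model *gapped* if, for every $l\in I$, exactly $M$ of its eigenvalues satisfy $\gamma'\le|z|\le\Lambda$ and all others satisfy $|z|\le\gamma$. Let $\chi(z,l)$ be the monic polynomial whose roots are the $M$ dominant eigenvalues.

**Theorem 2 (Dimension-free analyticity).** *There is $y_0>0$, depending only on $M,d,\gamma,\gamma',\Lambda$, with the following property. For every gapped model of degree $d$, the coefficients of $\chi$ extend holomorphically to the ellipse $\{\cos\phi:|\operatorname{Im}\phi|<y_0\}$. There its roots are eigenvalues of $\hat J(l)$ and have modulus at most $\Lambda e^{dy_0}$.*

*Proof sketch (full proof in Appx. A.4).* Suppose one value inside the gap is an eigenvalue at a complex $l$ very near $I$. Hurwitz's theorem then forces a whole circle of values to be eigenvalues near the same point. This would concentrate the Riesz mass of a uniformly bounded subharmonic function, which Jensen's formula forbids.

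**Corollary 2.1 (Zero-shot guarantee).** *Let $\Phi$ be real-analytic on $I$, and let $I_{\rm tr}\subset I$ be an interval of positive length. There are $C,\nu>0$, independent of $N$ and of the weights, such that the following holds. If the dominant eigenvalues of a gapped model match the multipliers within $\varepsilon\le1$ on $I_{\rm tr}$, then the model is a $(C\varepsilon^\nu,\gamma)$-reconstruction on all of $I$.*

**Solution: a gap constraint.** The gap is a property of the model, so imposing it requires no out-of-domain data. Suppose $\gamma>\gamma_d(\Phi)$ and all multipliers lie in $\gamma'<|z|<\Lambda$. By Theorem 1, gapped models reach arbitrarily small training error. By Corollary 2.1, every sequence of them that does so converges on the whole window. In the Lorenz example one may take $(\gamma,\gamma',\Lambda)=(0.02,0.5,2)$.

### 4.3 Limits of learned feature maps

A single real multiplier that varies monotonically can serve as the feature, which evades Corollary 1.1. Oscillators, however, have a limit that no feature map evades. Let $J(p)$ be real-analytic with eigenvalues $i\omega_1(p),\dots,i\omega_M(p)$, where the $\omega_j$ are real and analytic. Define the *total phase change*

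$$\mathcal L=\Delta t\int_{p_-}^{p_+}\max_j|\omega_j'(p)|\,dp.$$

**Theorem 3 (Phase budget).**

*(i) If $\mathcal L<d\pi$, some analytic feature map gives $\gamma_d<1$.*

*(ii) If $\mathcal L>d\pi$, then for each $\gamma<1$ there is $\varepsilon_0>0$ such that no $(\varepsilon_0,\gamma)$-reconstruction of degree $d$ exists, for any feature map and any number of units.*

*Proof sketch (full proof in Appx. A.5).* By Theorem 2, increasingly accurate models have a holomorphic limit, however irregular their feature maps are. In the variable $\phi=\arccos l\in[0,\pi]$, the phases of this limit move with speed at most $d$. Conversely, a feature map that keeps all speeds below $d$ makes the bound (3) less than one.

For affine features and frequencies, the imaginary-axis bound of [6] corresponds to $\mathcal L=2d$. The optimal feature map exceeds that value by the factor $\pi/2$. Its construction uses the truncated arcsine series, which Hale and Trefethen used to pursue the same factor in quadrature [13].

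### 4.4 The cost of low-rank coupling

Sparse, low-rank feature coupling is the first remedy proposed in [1]. It conflicts with removing the discretization error.

**Theorem 4 (Optimal coupling rank).** *Let $\Phi$ be Hölder continuous and $\gamma>0$. Suppose that on some subinterval $\Phi(l)$ has a multiplier $e^{\mu(l)}$ of modulus greater than $\gamma$, where $\mu$ is a nonconstant analytic branch of an algebraic function. Then there is $C=C(\Phi,d,\gamma)$ such that every $(\varepsilon,\gamma)$-reconstruction of degree $d$ and coupling rank $r$ satisfies*

$$\varepsilon\ge C^{-(r+1)}.$$

*If also $\gamma>\gamma_d(\Phi)$, the least coupling rank and the least number of units that achieve accuracy $\varepsilon$ are both $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof sketch (full proof in Appx. A.6).* After dividing out the spurious modes at one feature value, the characteristic polynomial is bounded by $C^{r+1}$, independently of $N$. On the curve $z=e^{\mu(l)}$ it is small for real $l$. Far along the complex continuation of that curve it cannot be small, since the exponential outgrows every model eigenvalue. The two-constants theorem compares the two estimates.

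For polynomial vector fields and algebraic feature maps, the eigenvalues along a branch of isolated equilibria are algebraic. Theorem 4 thus gives the optimal rate in the Lorenz example for every $\gamma\in[0.02,1)$. The true vector field there has a single parameter-dependent term, yet its discrete-time models need unbounded coupling rank.

## 5 Conclusions

With hidden units, the discretization obstacle of [1] becomes a sharp threshold, located by (2). Below it, logarithmically many units remove the spectral error, and this number is optimal for polynomial systems. Above it, additional units cannot remove the error without introducing false instabilities. When the spurious modes can be made faster than all true modes, a gap constraint turns in-domain accuracy into out-of-domain accuracy.

**Limitations.** Our results concern spectra at equilibria. They do not address global attractors, noisy data or the behaviour of training algorithms. The lower bounds require the form (1). A network whose fixed point moves through its nonlinearity can store $l$ in a hidden unit and escape that form. For ReLU networks, the bounds apply to each stretch of the branch within one linear region. We leave the borderline case $\mathcal L=d\pi$ open, and our proof of Theorem 2 gives no explicit $y_0$.

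## A Proofs

### A.1 Preliminaries

We use three classical facts.

- **Two constants** [14]. Let $\Omega$ be a bounded plane domain, $K_0\subset\Omega$ a nondegenerate compact arc and $K\subset\Omega$ compact. There is $\nu>0$ such that any holomorphic function bounded by $B$ on $\Omega$ and by $B\varepsilon$ on $K_0$, with $\varepsilon\le1$, is bounded by $B\varepsilon^\nu$ on $K$.
- **Bernstein–Walsh** [14]. For a nondegenerate compact interval $I_0$ and a compact $K\subset\mathbb C$, there is $C$ such that $\max_K|q|\le C^r\max_{I_0}|q|$ for all polynomials $q$ of degree at most $r$.
- **Root perturbation** [15]. If two monic polynomials of degree $M$ have bounded coefficients that differ by at most $\delta$, their roots can be paired within $O(\delta^{1/M})$.

Let $\mathbb D$ be the unit disc and $dm$ normalized arc length on its boundary. To a model we associate the matrix polynomial

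$$T(w)=w^d\,\hat J\bigl((w+w^{-1})/2\bigr),$$

with eigenvalues $\zeta_1(w),\dots,\zeta_N(w)$. For $w=e^{i\phi}$, these are $w^d$ times the eigenvalues of $\hat J(\cos\phi)$.

**Lemma 1.** *If $U$ is continuous on $\overline{\mathbb D}\times\mathbb C$ and plurisubharmonic on $\mathbb D\times\mathbb C$, then $\sum_jU(w,\zeta_j(w))$ is continuous on $\overline{\mathbb D}$ and subharmonic on $\mathbb D$.*

*Proof.* The multiset of eigenvalues is continuous in $w$. Outside a finite set the eigenvalues are locally holomorphic, so the sum is subharmonic there. Finite sets are removable for continuous subharmonic functions. □

Suppose $\rho(\hat J)\le\Lambda$ on $I$. Lemma 1 with $U=\log^+(|\zeta|/\Lambda)$ and the maximum principle give $\rho(T)\le\Lambda$ on $\mathbb D$. Hence, for complex $\phi$ and $l=\cos\phi$,

$$\rho(\hat J(l))\le\Lambda e^{d|\operatorname{Im}\phi|}\le\Lambda(2|l|+1)^d.\tag{5}$$

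### A.2 Proof of Theorem 1

Write $\gamma^*$ for the right side of (2).

**Lower bound.** Suppose $(\varepsilon,\gamma)$-reconstructions exist for all $\varepsilon\in(0,1]$. We show that $E_{dt}(\tau_t)=O(t^2\gamma^t)$, which gives $\gamma^*\le\gamma$. Put $\Lambda=1+\max_I\rho(\Phi)$.

*Step 1: a test function.* Fix $t\ge1$, $a\in\mathbb D$ and $\theta\in\mathbb R$. Set

$$h(w)=e^{i\theta}\frac{w-a}{1-\bar aw},\qquad \xi=(\zeta/\gamma)^t,\qquad V(w,\zeta)=\operatorname{Re}(h(w)\xi)+4\log|\xi|-1.$$

Define $U=\max(V,0)$ where $|\xi|\le e$, and $U=V$ where $|\xi|\ge e$. On $|\xi|=e$ we have $V\ge3-e>0$, so the two definitions agree near that set. Thus $U$ is continuous and plurisubharmonic. It has three further properties.

- If $|\zeta|\le\gamma$, then $V\le0$, so $U=0$.
- Since $h(a)=0$, we have $U(a,\zeta)\ge0$ for all $\zeta$.
- Since $s\le1+4\log^+s$ for $0\le s\le e$, we have everywhere

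$$U\le\operatorname{Re}(h\xi)+1+4\log^+|\xi|.\tag{6}$$

*Step 2: an inequality free of $N$.* Let $P_a(w)=(1-|a|^2)/|w-a|^2$ be the Poisson kernel. For an $(\varepsilon,\gamma)$-reconstruction, Lemma 1 gives

$$0\le\sum_jU(a,\zeta_j(a))\le\int\sum_jU(w,\zeta_j(w))\,P_a\,dm.$$

On the unit circle, unpaired eigenvalues contribute zero to this sum. Unpaired multipliers likewise contribute zero to the corresponding sum for $\Phi$. There are at most $M$ pairs, and $U$ is uniformly continuous for $|\zeta|\le\Lambda$. Letting $\varepsilon\to0$ therefore yields

$$0\le\int\sum_{j=1}^MU(w,w^d\lambda_j)\,P_a\,dm,$$

where $w=e^{i\phi}$ and $\lambda_j$ are the multipliers at $\cos\phi$.

Put $f(w)=w^{dt}\tau_t(\cos\phi)$. On the circle, $hP_a=e^{i\theta}(1-|a|^2)w/(1-\bar aw)^2$. Applying (6) and choosing $\theta$ to make the resulting integral of $hfP_a$ real and nonpositive, we obtain

$$(1-|a|^2)\left|\int\frac{w\,f(w)}{(1-\bar aw)^2}\,dm\right|\le\delta_t:=M\gamma^t\bigl(1+4t\log^+(\Lambda/\gamma)\bigr).\tag{7}$$

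*Step 3: uniform approximation.* Let $c_k$ be the Fourier coefficients of $\tau_t(\cos\phi)$, and let $B(x)=\sum_{k\ge1}c_{-dt-k}\,x^k$ for $x\in\mathbb D$. Then

$$B'(x)=\int\frac{w\,f(w)}{(1-xw)^2}\,dm,$$

so (7) gives $|B'(x)|\le\delta_t/(1-|x|)$.

Let $\beta\in(0,1)$ be a Hölder exponent of $\Phi$. The $\beta$-Hölder constant of $f$ grows at most exponentially in $t$. The kernel above has mean zero, so we may subtract $f(\bar x/|x|)$ from $f(w)$. This gives a second bound $|B'(x)|\le C_1^t(1-|x|)^{\beta-1}$, with a constant $C_1>\gamma$.

Integrate along a radius, using the first bound up to $|x|=1-\eta$ and the second beyond. With $\eta=(\gamma/C_1)^{t/\beta}$,

$$\sup_{\mathbb D}|B|\le\delta_t\log(1/\eta)+C_1^t\eta^\beta/\beta=O(t^2\gamma^t).\tag{8}$$

Since $\tau_t$ is real, for almost every $\phi$ we have

$$\tau_t(\cos\phi)-\sum_{|k|\le dt}c_ke^{ik\phi}=2\operatorname{Re}\bigl(e^{-idt\phi}B(e^{-i\phi})\bigr).$$

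The left side is continuous, and the partial sum is a polynomial of degree at most $dt$ in $\cos\phi$. Hence $E_{dt}(\tau_t)=O(t^2\gamma^t)$.

**Upper bound.** Fix $\gamma^*<\gamma_a<\gamma_b<\gamma$.

*Step 4: a corrected determinant.* Choose real polynomials $p_t$ of degree at most $dt$ that attain $E_{dt}(\tau_t)$. The series $R(x,l)=\sum_{t\ge1}(\tau_t-p_t)x^t/t$ converges uniformly for $|x|\le1/\gamma_a$ and $l\in I$. Define

$$F(x,l)=\det(1-x\Phi(l))\,e^{R(x,l)}=\sum_{k\ge0}q_k(l)x^k.$$

Near $x=0$ we have $F=\exp(-\sum_tp_tx^t/t)$. So $q_0=1$, and $q_k$ is a real linear combination of products $p_{t_1}\cdots p_{t_j}$ with $t_1+\dots+t_j=k$. In particular $\deg q_k\le dk$. Let $F_n=\sum_{k\le n}q_kx^k$. Cauchy's estimates give

$$|F-F_n|\le C(\gamma_a/\gamma_b)^n\qquad(|x|\le1/\gamma_b,\ l\in I).\tag{9}$$

*Step 5: realization.* We adapt [11, Example 5.3]. Consider a monomial $x^kl^s$ with $1\le k\le n$ and $s\le dk$. Put $j=\min(\lfloor s/d\rfloor,k-1)$ and $i=k-1-j$. Then $0\le s-dj\le d$. We can therefore write

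$$F_n=1-\sum_{i,j=0}^{n-1}x^{i+j+1}\,l^{dj}\,\kappa_{ij}(l),\qquad\deg\kappa_{ij}\le d.$$

Take units $u_0,\dots,u_{n-1}$ and $v_0,\dots,v_{n-1}$, with $u_0=v_0$ identified. Give the edges $u_{j-1}\to u_j$ weight $l^d$, the edges $u_j\to v_i$ weight $\kappa_{ij}(l)$, and the edges $v_i\to v_{i-1}$ weight $1$. The weighted adjacency matrix $\hat J(l)$ is a model of degree $d$ with $2n-1$ units.

Every cycle passes through $u_0$, so no two cycles are disjoint. There is one cycle for each $(i,j)$, of length $i+j+1$ and weight $l^{dj}\kappa_{ij}$. The permutation expansion of the determinant gives $\det(1-x\hat J(l))=F_n(x,l)$.

*Step 6: pairing the eigenvalues.* Fix $l$ and put $z=1/x$. Let $0<\eta\le1$. If $z$ is at distance at least $\eta$ from a multiplier $\lambda$, then $|1-\lambda/z|\ge\eta/(\Lambda+\eta)$. Since $R$ is bounded, $|F|\ge c\eta^M$ at all points $|z|\ge\gamma_b$ outside the open $\eta$-discs about the multipliers.

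Choose $\eta=C'(\gamma_a/\gamma_b)^{n/M}$, with $C'$ so large that this lower bound exceeds (9). Then no function $F+s(F_n-F)$ with $0\le s\le1$ vanishes at those points.

For large $n$ we have $2M\eta<\gamma-\gamma_b$, so some circle about $0$ with radius in $[\gamma_b,\gamma]$ misses the closed discs. Outside that circle, each component of the union of the discs contains equally many multipliers and model eigenvalues, by continuity of the zeros in $s$. Pair them. Paired values differ by at most $2M\eta$, and everything unpaired lies inside the circle.

All constants are uniform in $l$. This proves $\gamma_d\le\gamma^*$ and the exponential rate. For even $N$, add one unit with zero weights. □

### A.3 Proof of Corollary 1.1

Replacing $l$ by $-l$ if necessary, we have $\tau_t(l)=b_t\,e^{t(s_+-\alpha)}e^{t\alpha l}$, where $b_t=1$ or $b_t=2\cos(t\omega\Delta t)$. In both cases $\limsup|b_t|^{1/t}=1$.

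Apply (3) with $K=e^{s_+-\alpha+\alpha\cosh y}$ and $\sinh y=d/\alpha$. This gives "$\le$" in (4).

Conversely, $E_{dt}(e^{t\alpha l})$ is at least the Fourier coefficient of index $dt+1$ of $e^{t\alpha\cos\phi}$, which is the modified Bessel function $I_{dt+1}(t\alpha)$. Uniformly for $z>0$, as $n\to\infty$ [16],

$$I_n(nz)\sim\frac{\exp\bigl(n(\sqrt{1+z^2}-\operatorname{arsinh}(1/z))\bigr)}{\sqrt{2\pi n}\,(1+z^2)^{1/4}}.$$

Taking $n=dt+1$ and $z=t\alpha/n$ gives "$\ge$".

Write (4) as $\log\gamma_d=s_+-k(\alpha)$. Then $k'(\alpha)=1-\sqrt{d^2+\alpha^2}/\alpha<0$. Moreover $k(0+)=\infty$, and $k(\alpha)\sim d^2/(2\alpha)$ as $\alpha\to\infty$. So $\log\gamma_d$ is strictly increasing in both $s_-$ and $s_+$.

Setting $s_+=\alpha$ gives (i). For (ii), the equation $s^*=k((s_-+s^*)/2)$ has a unique positive solution, which is strictly decreasing in $s_-$. As $s_-\to\infty$ we have $s^*\le k(s_-/2)\to0$, and therefore $s^*\sim d^2/s_-$. □

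### A.4 Proofs of Theorem 2 and Corollary 2.1

Let $\mathcal A=\{\gamma<|\zeta|<\gamma'\}$ and $\gamma_a=(\gamma+\gamma')/2$. For a gapped model, put $q_\zeta(w)=\det(1-T(w)/\zeta)$.

*Step 1: counting zeros.* For $\zeta\in\mathcal A$ and $|w|=1$, split the eigenvalues into dominant and remaining ones:

$$q_\zeta(w)=\prod_{\rm rem}(1-\zeta_j/\zeta)\ \prod_{\rm dom}(1-\zeta/\zeta_j)\ \prod_{\rm dom}(-\zeta_j/\zeta).$$

The first two products have continuous logarithms on the circle, given by sums of principal logarithms. The third is a constant times $w^{dM}\chi(0,\cos\phi)$, and $\chi(0,\cdot)$ is real, continuous and nonzero. By the argument principle, $q_\zeta$ has exactly $dM$ zeros in $\mathbb D$.

Let $W(w;\zeta)$ be the monic polynomial in $w$ with these zeros. Their power sums are contour integrals of $w^kq_\zeta'/q_\zeta$ over the unit circle. So the coefficients of $W$ are holomorphic in $\zeta\in\mathcal A$. They are bounded by $2^{dM}$.

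*Step 2: a bounded potential.* Let $u(w)=\sum_j\log^+(|\zeta_j(w)|/\gamma_a)$. This is the mean of $\log|q_\zeta(w)|$ over $|\zeta|=\gamma_a$. By Lemma 1 and the maximum principle,

$$\sum_j\log^+(|\zeta_j(w)|/\gamma)\le M\log(\Lambda/\gamma)\qquad(|w|\le1).$$

Define $s>0$ by $(1+s)^{2d}=\gamma_a/\gamma$. Since $T(w)=w^{2d}T(1/w)$, it follows that

$$0\le u(w)\le M\log(\Lambda/\gamma)\qquad(|w|\le1+s).\tag{10}$$

*Step 3: the gap persists.* We claim that for some $y_0>0$, no gapped model has an eigenvalue of $T(w)$ of modulus $\gamma_a$ with $e^{-y_0}<|w|\le1$.

Otherwise there is a sequence of gapped models with $W_n(w_n;\zeta^{(n)})=0$, where $|\zeta^{(n)}|=\gamma_a$ and $|w_n|\to1$. By Montel's theorem we may pass to a subsequence with $W_n\to W_\infty$, $w_n\to w_0$ and $\zeta^{(n)}\to\zeta^{(0)}$. The functions $W_n(w_0;\cdot)$ have no zeros in $\mathcal A$, because $|w_0|=1$. Their limit vanishes at $\zeta^{(0)}$, so it vanishes identically by Hurwitz's theorem.

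Hence there are $\delta_n\to0$ such that, in the $n$th model, every $q_\zeta$ with $|\zeta|=\gamma_a$ has a zero within $\delta_n$ of $w_0$. Apply Jensen's formula to $q_\zeta$ on the disc $|w-w_0|\le s$ and average over $\zeta$:

$$\int u(w_0+sw)\,dm-u(w_0)\ge\log(s/\delta_n).$$

The right side tends to infinity, contradicting (10).

Thus, for $l=\cos\phi$ in the ellipse, $\hat J(l)$ has no eigenvalue on the circle of radius $\gamma_ae^{d|\operatorname{Im}\phi|}$. This radius is continuous in $l$. So exactly $M$ eigenvalues lie outside the circle, and locally a fixed contour separates them from the rest. Their symmetric functions are therefore holomorphic. The bound on their modulus is (5). □

*Proof of Corollary 2.1.* On a smaller ellipse, depending also on $\Phi$, the coefficients of $\chi(z,l)-\det(z-\Phi(l))$ are holomorphic and bounded independently of the model. They are $O(\varepsilon)$ on $I_{\rm tr}$. By the two-constants theorem they are $O(\varepsilon^{\nu_0})$ on $I$ for some $\nu_0>0$. Root perturbation gives the claim with $\nu=\nu_0/M$. □

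### A.5 Proof of Theorem 3

Put $v(p)=\Delta t\max_j|\omega_j'(p)|$.

(i) Choose a polynomial $\tilde v>v$ on the window with $\int\tilde v<d\pi$. The Taylor polynomials $q$ of $d(1-l^2)^{-1/2}$ are positive on $I$ and satisfy $q(l)\sqrt{1-l^2}\le d$. Their integrals over $I$ increase to $d\pi$. Scale one of them down so that $\int_Iq=\int\tilde v$, and define $g$ by

$$\int_{-1}^{g(p)}q=\int_{p_-}^p\tilde v.$$

This is an analytic diffeomorphism. The phases $\vartheta_j(\phi)=\Delta t\,\omega_j(g^{-1}(\cos\phi))$ satisfy $|\vartheta_j'|\le(v/\tilde v)\,q\,|\sin\phi|<d$ for real $\phi$. By compactness, $|\vartheta_j'|\le d'<d$ on some strip $|\operatorname{Im}\phi|\le y$. There $|e^{i\vartheta_j}|\le e^{d'y}$, so (3) gives $\gamma_d\le e^{(d'-d)y}<1$.

(ii) Fix $\gamma<1$. Suppose there are feature maps $g_n$ and $(\varepsilon_n,\gamma)$-reconstructions with $\varepsilon_n\to0$. We show that $\mathcal L\le d\pi$.

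All multipliers have modulus one, so all are paired. For large $n$ the models are therefore gapped, with $\gamma'=(1+\gamma)/2$ and $\Lambda=2$. By Theorem 2 and Montel's theorem, a subsequence of $\chi_n(z,\cos\phi)$ converges locally uniformly on a strip. Let $S(\phi)$ be the multiset of roots of the limit. These roots have modulus one for real $\phi$. By (5), applied with $1+\varepsilon_n$ in place of $\Lambda$, they have modulus at most $e^{d|\operatorname{Im}\phi|}$ on the strip.

Outside a discrete set, the roots are locally of the form $e^{i\vartheta(\phi)}$, with $\vartheta$ holomorphic and real on the real axis. For real $\phi$ and small real $y$,

$$-y\,\vartheta'(\phi)+O(y^2)=\log\bigl|e^{i\vartheta(\phi+iy)}\bigr|\le d|y|.$$

Both signs of $y$ are allowed, so $|\vartheta'|\le d$.

Measure the distance between two multisets on the circle by the largest arc distance in an optimal pairing. By continuity, $S$ is $d$-Lipschitz on $[0,\pi]$.

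Let $\Sigma(p)$ be the multiset of multipliers. Outside finitely many $p$, any two multiplier branches are either identical or have different values. Near such a $p$ the optimal pairing follows the branches, so the Lipschitz curve $\Sigma$ has speed $v(p)$. Its length is therefore $\mathcal L$.

Take any partition $p_0<\dots<p_k$ of the window. The numbers $\arccos g_n(p_i)$ are monotone in $i$. Along a subsequence they converge to a monotone sequence $\phi_i\in[0,\pi]$, and uniform convergence gives $\Sigma(p_i)=S(\phi_i)$. Hence

$$\sum_i\operatorname{dist}\bigl(\Sigma(p_{i-1}),\Sigma(p_i)\bigr)\le d\pi.$$

Taking the supremum over partitions gives $\mathcal L\le d\pi$. □

### A.6 Proof of Theorem 4

Constants depend only on $\Phi,d,\gamma$ and may change from line to line. It suffices to treat $\varepsilon\le\varepsilon_0$ for a fixed small $\varepsilon_0\le1$. Then $\Lambda=1+\max_I\rho(\Phi)$ bounds $\rho(\hat J)$ on $I$.

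*Step 1: localization.* Pick an interior point $l_0$ of the subinterval with $\mu'(l_0)\ne0$. Choose $\gamma<\gamma_a<\gamma_b<|e^{\mu(l_0)}|$ so that $\Phi(l_0)$ has no eigenvalue on $\Gamma=\{|z|=\gamma_a\}$. Surround the distinct eigenvalues of $\Phi(l_0)$ by disjoint closed discs that miss $\Gamma$.

Take $\varepsilon_0$ and an interval $I_0$ about $l_0$ so small that, for $l\in I_0$, every model eigenvalue of modulus greater than $\gamma$ lies in one of these discs, and $|e^{\mu(l)}|\ge\gamma_b+2\varepsilon_0$. For $l\in I_0$, factor

$$Q(z,l):=\det(1-\hat J(l)/z)=Q_{\rm in}(z,l)\,Q_{\rm out}(z,l)$$

according to the eigenvalues inside and outside $\Gamma$. The second factor involves at most $M$ eigenvalues.

*Step 2: a bound free of $N$.* Let $H(z,l)$ be the logarithm of $Q_{\rm in}(z,l)/Q_{\rm in}(z,l_0)$ on $|z|\ge\gamma_a$ that vanishes at $z=\infty$. It is continuous in $l$ and vanishes at $l=l_0$.

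Fix $z\in\Gamma$ and move from $l_0$ to $l\in I_0$. The argument of $Q(z,\cdot)$ changes by at most $\pi r$, since this polynomial has degree at most $r$ and no zero on the segment. The argument of $Q_{\rm out}(z,\cdot)$ changes by at most $\pi M$, since each outer eigenvalue stays in a disc that omits $z$.

Thus $|\operatorname{Im}H|\le\pi(r+M)$ on $\Gamma$. The Schwarz integral formula gives $|H|\le C(r+1)$ for $|z|\ge\gamma_b$. Consequently

$$G(z,l):=Q(z,l)/Q_{\rm in}(z,l_0)=Q_{\rm out}(z,l)\,e^{H(z,l)}$$

satisfies $|G|\le C^{r+1}$ for $|z|\ge\gamma_b$ and $l\in I_0$. The function $G$ is a polynomial of degree at most $r$ in $l$. By Bernstein–Walsh, a bound of the same form holds for $l$ in any fixed compact subset of $\mathbb C$.

For $l\in I_0$, the multiplier $e^{\mu(l)}$ is within $\varepsilon$ of a zero of $G(\cdot,l)$. Cauchy's estimate for $\partial_zG$ gives

$$|G(e^{\mu(l)},l)|\le C^{r+1}\varepsilon\qquad(l\in I_0).\tag{11}$$

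*Step 3: a point where $G$ is not small.* The local inverse $\ell(s)$ of $\mu$ near $s_0=\mu(l_0)$ is algebraic. It has finitely many singular points, so it continues holomorphically along some ray from $s_0$ on which $\operatorname{Re}s$ increases linearly. Along that ray it grows at most polynomially. We can therefore fix $s_1$ on the ray such that $z_1=e^{s_1}$ and $l_1=\ell(s_1)$ satisfy

$$|z_1|>2\Lambda\,(4|l_1-l_0|+3)^d.$$

By (5), $Q(z_1,\cdot)$ has no zero in the disc $|l-l_0|\le2|l_1-l_0|$. So each of its roots is at least half as far from $l_1$ as from $l_0$. Using also $|z_1|>2\Lambda$,

$$|G(z_1,l_1)|\ge2^{-r}|G(z_1,l_0)|=2^{-r}|Q_{\rm out}(z_1,l_0)|\ge2^{-r-M}.$$

*Step 4: comparison.* Take a thin open rectangle $\Omega$ around the segment $[s_0,s_1]$, on whose closure $\ell$ is holomorphic and $|e^s|\ge\gamma_b$. The function $G(e^s,\ell(s))$ is holomorphic on $\Omega$ and bounded by $C^{r+1}$. By (11), it is at most $C^{r+1}\varepsilon$ on a fixed arc through $s_0$. The two-constants theorem gives

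$$2^{-r-M}\le C^{r+1}\varepsilon^\nu,$$

which is the claimed lower bound after enlarging $C$.

If $\gamma>\gamma_d(\Phi)$, Theorem 1 supplies reconstructions with $N=O(\log(1/\varepsilon))$. Since $r\le dN$, the upper and lower bounds match for both $r$ and $N$. □

### A.7 Proof of Proposition 1

Steps 4 and 6 of Appx. A.2 are unchanged. In Step 5, give each monomial of $1-F_n$ with $x$-degree $k$ its own cycle of length $k$ through one common unit, merging the cycles of length one. The monomial has total degree at most $dk$ in $l$, so it factors into $k$ edge weights of degree at most $d$. This proves the upper bound.

For the lower bound, suppose $(\varepsilon,\gamma)$-reconstructions exist for all $\varepsilon>0$. Put $f(\psi)=\tau_t(\cos\psi_1,\dots,\cos\psi_L)$. For $\sigma\in\{\pm1\}^L$, let $\Pi_\sigma$ be the projection onto Fourier modes $k$ with $\sigma\cdot k<-dt$.

Along each curve $l_i=\cos(\psi_i+\sigma_i\phi)$, a model is a trigonometric polynomial in $\phi$ of degree at most $d$. The proof of (8) used only this property of the parametrization, together with the Hölder bound. It therefore gives $\|\Pi_\sigma f\|_\infty=O(t^2\gamma^t)$.

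By Hölder continuity, a Fejér mean $f^\sharp$ of order $e^{O(t)}$ in each variable satisfies $\|f-f^\sharp\|_\infty\le\gamma^t$. Fejér means are contractions that commute with $\Pi_\sigma$, so $\|\Pi_\sigma f^\sharp\|_\infty=O(t^2\gamma^t)$. On trigonometric polynomials of that order, $\Pi_\sigma$ is convolution in the direction $\sigma$ with a modulated Dirichlet kernel. Its norm there is $O(t)$. Telescoping over the $2^L$ sign vectors gives

$$\Bigl\|f-\prod_\sigma(1-\Pi_\sigma)f^\sharp\Bigr\|_\infty=O\bigl(t^{2^L+1}\gamma^t\bigr).$$

The product retains exactly the modes of $f^\sharp$ with $\sum_i|k_i|\le dt$. The result is real and even in each $\psi_i$, so it is a polynomial in $l$ of total degree at most $dt$. Hence the right side of (2) is at most $\gamma$. □
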